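\documentclass[abstract=true,10pt]{scrartcl}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[left=2cm,right=2.5cm]{geometry}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[theorem]{Remark}

\newcommand{\Car}{\mathcal{C}_{ar}^d}
\newcommand{\Cs}{\mathcal{C}_{ar,s}^d}
\newcommand{\I}{\mathbb{I}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\W}{\mathcal{W}_d}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nw}[1]{\Vert #1\Vert_{\mathcal{W}}}
\DeclareMathOperator{\dist}{dist}

\title{On porosity and mass distributions of multivariate Archimedean copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

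\begin{abstract}
Dietrich and Trutschnig showed that, outside a meager subset of the space of $d$-dimensional Archimedean copulas with the uniform metric, every copula has full support, has no discrete component and is not absolutely continuous. We strengthen both the conclusion and the notion of smallness. For every $d\geq 2$, all Archimedean copulas outside a $\sigma$-lower porous set have full support and no absolutely continuous component at all. In particular, a topologically typical Archimedean copula is purely singular.\\
For the discrete component we find a threshold in the dimension: the Archimedean copulas having such a component form a $\sigma$-porous set if and only if $d\leq 3$. For $d\geq 4$ they satisfy a weaker porosity condition, of order $(d-1)/2$, while even the purely discrete ones are not $\sigma$-porous.\\
Finally, the mass of a typical Archimedean copula lies on a set of Hausdorff dimension $d-1$. This does not extend to the complement of a $\sigma$-porous set, since the Archimedean copulas with local dimension $d$ at every point of the open unit cube are not $\sigma$-porous.
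\end{abstract}

\section{Introduction}
An Archimedean copula is built from a single univariate function, its generator $\psi$, and the pseudo-inverse $\varphi$ of $\psi$ via
$$C(x_1,\ldots,x_d)=\psi(\varphi(x_1)+\cdots+\varphi(x_d)).$$
By the work of McNeil and Ne\v{s}lehov\'a \cite{MN}, the family $\Car$ of these copulas is parametrized by probability measures on $(0,\infty)$, the Williamson measures. The family contains quite irregular members, among them singular copulas with full support \cite{KDT} and, for $d=2$, copulas with fractal support \cite{FT}. It is therefore natural to ask how most Archimedean copulas distribute their mass.

In terms of Baire category, a typical bivariate Archimedean copula is strict \cite{DFT16}. The strongest result we know of is the main theorem of Dietrich and Trutschnig \cite[Corollary 6.14]{DT}: a typical element of $(\Car,d_\infty)$ has full support, has no discrete component and is not absolutely continuous. This leaves two questions. Can a typical copula still have an absolutely continuous component? And how small is the exceptional set? Meagerness is a purely topological notion, and so is that of a Z-set, recently applied to other families of copulas in \cite{DFT26,TU}. The standard metric refinement of meagerness is $\sigma$-porosity (see \cite{Zaj}), which requires holes of a size proportional to their distance from a given point. In $\mathbb{R}^n$, for instance, $\sigma$-porous sets are both meager and Lebesgue null. Following Zamfirescu, who proved that nearly all convex bodies are smooth and strictly convex \cite{Zam87}, we say that \emph{nearly all} elements of a space have a property if the exceptions form a $\sigma$-porous set.

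We determine in every dimension which of the three properties hold for nearly all Archimedean copulas (Theorems \ref{thm:main} and \ref{thm:discrete}). For every $d\geq2$, nearly all of them have full support and have no absolutely continuous component. In contrast, nearly all of them are free of a discrete component if and only if $d\leq3$. For $d\geq4$ the copulas with a discrete component can still be covered by countably many sets having holes of radius $cr^{(d-1)/2}$ at all small scales $r$, but the purely discrete copulas are not $\sigma$-porous in any non-empty open set. Thus \emph{a typical Archimedean copula is purely singular in every dimension, whereas nearly all Archimedean copulas are purely singular exactly in dimensions two and three}.

We also ask how strong the singularity is. A typical Archimedean copula is concentrated on a set of Hausdorff dimension $d-1$ and has a linear multifractal spectrum (Theorem \ref{thm:typical}). For nearly all copulas no dimension drop can be asserted (Theorem \ref{thm:norate}).

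The statements about typical copulas are in line with known facts on typical monotone functions and measures \cite{Zam81,BN,BS}, and we obtain the spectrum by transferring the theorem of Buczolich and Seuret \cite{BS}. Our main contribution is the porosity results. Homeomorphisms do not preserve porosity, so the homeomorphism between copulas and Williamson measures used in \cite{DT} has to be replaced by Lipschitz estimates. The holes are then produced by quadrature and by smoothing. The negative results combine Foran's method \cite{For} with a duality argument.

Section \ref{sec:notation} fixes notation and recalls the facts we use. Section \ref{sec:estimates} compares distances of copulas with distances of Williamson measures. Section \ref{sec:porous} contains the positive results, Section \ref{sec:discrete} treats discrete copulas for $d\geq4$, and Section \ref{sec:dim} deals with dimensions. Two elementary lemmas are proved in the appendix.

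\section{Notation and Preliminaries}\label{sec:notation}
\subsection{General notation and definitions}
Throughout, $d\geq2$, $\I=[0,1]$, $\lambda$ is Lebesgue measure and $\delta_t$ is the Dirac measure at $t$. We write $\mu_C$ for the measure on $\I^d$ with distribution function $C$, $\Pi$ for the product copula, and $d_\infty(A,B)=\max_{\I^d}|A-B|$. The letter $K$ denotes positive constants which may change from line to line.

Let $(X,\varrho)$ be a metric space with open balls $U(x,r)$, and let $P\subseteq X$. The set $P$ is \emph{porous at} $x$ if there is $c>0$ such that, for some sequence of radii $r\to0$, the set $U(x,r)\setminus P$ contains a ball of radius $cr$. It is \emph{lower porous of order} $q\geq1$ at $x$ if there is $c>0$ such that $U(x,r)\setminus P$ contains a ball of radius $cr^q$ for \emph{all} small $r$. For $q=1$ we omit the order. A set has one of these properties if it has it at each of its points, and the prefix $\sigma$ indicates countable unions. All these sets are meager, and $\sigma$-lower porous sets are $\sigma$-porous. A property is \emph{typical} if it holds outside a meager set. The definitions directly give the following.
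\begin{itemize}
\item[(P1)] If, for some $a,c>0$ and all large $n$, there is $x_n$ with $\varrho(x,x_n)\leq Kn^{-a}$ and $\dist(x_n,P)\geq cn^{-aq}$, then $P$ is lower porous of order $q$ at $x$.
\item[(P2)] If $x\in P$ and $\dist(y,P)=o(\varrho(x,y))$ as $y\to x$, then $P$ is not porous at $x$.
\item[(P3)] If $Y$ is dense in $X$ and $P\subseteq Y$ is $\sigma$-porous in $X$, then $P$ is $\sigma$-porous in $Y$.
\end{itemize}

For a compact interval $J$ let $\D(J)$ be the space of $C^\infty$ functions on $\mathbb{R}$ vanishing outside $J$, and put $|f|_d:=\int|f^{(d)}|\dd\lambda$. For $f\in\D(J)$ all derivatives of order less than $d$ are bounded by $K|f|_d$, so $|\chi f|_d\leq K|f|_d$ for each fixed smooth $\chi$. Given a bounded interval $I$, we write $3I$ for the concentric closed interval of triple length. Rescaling one fixed function gives
\begin{equation}\label{eq:bump}
\chi_I\in\D(3I),\qquad \mathbf{1}_I\leq\chi_I\leq1,\qquad |\chi_I|_d= K\lambda(I)^{1-d}.
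\end{equation}
The \emph{dyadic intervals of generation} $n\in\N$ are the intervals $[i2^{-n},(i+1)2^{-n})$ with $i\in\mathbb{Z}$.

\subsection{Multivariate Archimedean copulas}
Let $\M$ be the cone of finite positive Borel measures on $(0,\infty)$ and $\mathcal{P}\subseteq\M$ the set of probability measures. For a finite signed measure $\nu$ on $(0,\infty)$ put
$$\W\nu(z):=\int(1-tz)_+^{d-1}\dd\nu(t)\quad(z\geq0),\qquad \nw{\nu}:=\sup_{z\geq0}|\W\nu(z)|.$$
The function $\W\nu$ is continuous and vanishes at infinity, and $\W\nu(0)$ is the total mass of $\nu$. For $\nu\in\M$ it is non-increasing and convex, so weak convergence in $\M$ implies convergence in $\nw{\cdot}$. For $f\in\D(J)$ with $J\subseteq(0,\infty)$, Taylor's formula and Fubini's theorem give
\begin{equation}\label{eq:taylor}
\int f\dd\nu=\frac{(-1)^d}{(d-1)!}\int_J f^{(d)}(s)\,s^{d-1}\,\W\nu(1/s)\dd\lambda(s).
\end{equation}

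As in \cite{KDT,DT}, we split the conditional distribution of the last coordinate given the others into its absolutely continuous, discrete and singular (atomless) parts. Integrating these parts gives $\mu_C=\mu_C^{abs}+\mu_C^{dis}+\mu_C^{sing}$. We call $C\in\Car$ (purely) \emph{discrete} if $\mu_C=\mu_C^{dis}$, and (purely) \emph{singular} if $\mu_C=\mu_C^{sing}$. We use the following known facts.
\begin{itemize}
\item[(A1)] The generators of elements of $\Car$ are exactly the functions $\W\gamma$ with $\gamma\in\mathcal{P}$. We denote the resulting copula by $C_\gamma$. Two measures give the same copula if and only if they differ by a dilation $t\mapsto ct$. Each $C$ comes from a unique measure $\gamma_C\in\mathcal{P}$, its \emph{Williamson measure}, which is \emph{normalized} in the sense that $\psi_C:=\W\gamma_C$ satisfies $\psi_C(1)=\frac12$ (see \cite{MN} and \cite[Theorem 5.1]{KDT}).
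\item[(A2)] The maps $C\mapsto\gamma_C$ and $C\mapsto\psi_C$ are homeomorphisms onto their images, for the weak topology and the supremum norm, respectively (see \cite{KDT} and \cite[Lemma 2.1]{DT}).
\item[(A3)] The measure $\mu_C$ has full support if and only if $\gamma_C$ does. Each of $\mu_C^{abs}$, $\mu_C^{dis}$, $\mu_C^{sing}$ vanishes if and only if the corresponding part of $\gamma_C$ vanishes \cite[Theorems 3.6 and 3.12]{DT}.
\item[(A4)] If $T$ has law $\gamma_C$ and $\mathbf{S}$ is independent of $T$ and uniform on $\Sigma:=\{\mathbf{s}\in(0,1)^d\colon\sum_is_i=1\}$, then $(\psi_C(S_1/T),\ldots,\psi_C(S_d/T))$ has law $\mu_C$ \cite[Theorem 3.1]{MN}.
\end{itemize}
We write $\varphi_C$ for the pseudo-inverse of $\psi_C$, and $\Cs$ for the family of \emph{strict} copulas, those with $\psi_C>0$ everywhere. Strictness means that $\gamma_C((0,r))>0$ for all $r>0$. The normalized measures form a closed subset of the Polish space $\mathcal{P}$. Hence $\Car$ and its $G_\delta$ subset $\Cs$ are completely metrizable. Porosity in these spaces always refers to $d_\infty$.

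\section{Metric estimates for Archimedean copulas and Williamson measures}\label{sec:estimates}
We begin with the easy direction of the comparison (cf.\ \cite[Proposition 2.3]{HHMS}). For $0\neq\nu\in\M$ let $C_\nu$ be the copula of the probability measure $\bar\nu:=\nu/\nu((0,\infty))$.

\begin{Lemma}\label{lem:upper}
For $\gamma\in\mathcal{P}$ and $0\neq\nu\in\M$ we have $d_\infty(C_\gamma,C_\nu)\leq2(d+1)\nw{\gamma-\nu}$.
\end{Lemma}
\begin{proof}
Put $\psi=\W\gamma$. Every point of $\I^d$ has the form $(\psi(z_1),\ldots,\psi(z_d))$ with $z_i\in[0,\infty]$, and $C_\gamma$ takes the value $\psi(\sum_iz_i)$ there. The same holds for $\bar\nu$. Since copulas are $1$-Lipschitz in each coordinate, $d_\infty(C_\gamma,C_\nu)\leq(d+1)\nw{\gamma-\bar\nu}$. Finally, $\nw{\nu-\bar\nu}=|\nu((0,\infty))-1|\leq\nw{\gamma-\nu}$.
\end{proof}

The converse estimate is local. Its proof adapts the doubling argument of Hyers \cite{Hy} for approximately additive functions.

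\begin{Lemma}\label{lem:lower}
Let $C\in\Cs$ and let $J\subseteq(0,\infty)$ be a compact interval. There are a neighborhood $\mathcal{U}$ of $C$ in $\Car$ and a constant $K$ such that
$$\Big|\int f\dd(\gamma_A-\gamma_B)\Big|\leq K|f|_d\,d_\infty(A,B)\qquad\text{for all }A,B\in\mathcal{U},\ f\in\D(J).$$
\end{Lemma}
\begin{proof}
Choose $b\in\N$ with $J\subseteq[1/b,b]$, put $u:=\psi_C(2b)/2$, and choose $b'$ with $\psi_C(b')<u/4$. By (A2) there is a neighborhood $\mathcal{U}$ of diameter less than $u/2$ on which $\psi_A(2b)>u$ and $\psi_A(b')<u/4$. Fix $A,B\in\mathcal{U}$ and put $\eps:=d_\infty(A,B)$. Since $\varphi_B$ is convex and $\varphi_B(u/4)\leq b'$, it is Lipschitz on $[u/2,1]$ with constant $L:=4b'/u$.

Let $h:=\varphi_B\circ\psi_A$ and $e(z):=h(z)-z$ on $[0,2b]$. For $z,w\in[0,b]$, the values of $A$ and $B$ at $(\psi_A(z),\psi_A(w),1,\ldots,1)$ are $\psi_A(z+w)>u$ and $\psi_B(h(z)+h(w))>u/2$. Applying $\varphi_B$ to both gives
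$$|e(z+w)-e(z)-e(w)|\leq L\eps .$$
As $e(1)=0$, we have $|e(z+1)-e(z)|\leq L\eps$. With $M:=\max_{\I}|e|$ it follows for $z\in\I$ that $2|e(z)|\leq|e(2z)|+L\eps\leq M+2L\eps$. Hence $M\leq2L\eps$, and $|e|\leq(b+1)L\eps$ on $[0,b]$.

Convexity of $\psi_B$ gives $|\psi_B(w)-\psi_B(z)|\leq|w-z|/z$ for $w\geq0$ and $z>0$. For $z\in[1/b,b]$ we therefore get
$$|\psi_A(z)-\psi_B(z)|=|\psi_B(h(z))-\psi_B(z)|\leq b(b+1)L\eps,$$
and \eqref{eq:taylor} completes the proof.
\end{proof}

The remaining lemmas of this section bound the cost of three modifications of a measure. The first is a local change that preserves moments.

\begin{Lemma}\label{lem:moments}
Let $I_1,\ldots,I_m\subseteq[a,\infty)$, $a>0$, be compact intervals with disjoint interiors. Suppose that $\nu_i,\nu_i'\in\M$ are carried by $I_i$ and have the same moments of order $0,\ldots,d-1$. Then $\sigma:=\sum_i(\nu_i-\nu_i')$ satisfies $\W\sigma(z)=0$ unless $1/z$ is interior to some $I_i$, and
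$$\nw{\sigma}\leq a^{1-d}\max_i\nu_i(I_i)\lambda(I_i)^{d-1}.$$
\end{Lemma}
\begin{proof}
On $I_i$ the function $t\mapsto(1-tz)_+^{d-1}$ is a polynomial of degree less than $d$, unless $1/z$ is interior to $I_i$. This happens for at most one $i$, and on that interval the function has values in $[0,(\lambda(I_i)/a)^{d-1}]$.
\end{proof}

Next we estimate by duality the cost of making $\gamma$ dominate a given measure $\alpha$, that is,
$$\Delta(\gamma,\alpha):=\inf\{\nw{\nu-\gamma}\colon\nu\in\M,\ \nu\geq\alpha\}.$$

\begin{Lemma}\label{lem:dual}
Let $J\subseteq(0,\infty)$ be a compact interval and $J_0$ a compact subset of its interior. There is a constant $K$ such that, for all $\gamma\in\M$ and all $\alpha\in\M$ carried by $J_0$,
$$\Delta(\gamma,\alpha)\leq K\sup\Big\{\int f\dd(\alpha-\gamma)\colon 0\leq f\in\D(J),\ |f|_d\leq1\Big\}.$$
\end{Lemma}
\begin{proof}
Assume $\Delta:=\Delta(\gamma,\alpha)>0$. In $C_0([0,\infty))$, separate the convex set $\{\W(\nu-\gamma)\colon\nu\geq\alpha\}$ from the open ball of radius $\Delta$ around $0$. This gives a signed measure $\sigma$ of total variation $1$ such that the continuous function $g(t):=\int(1-tz)_+^{d-1}\dd\sigma(z)$ satisfies $\int g\dd(\nu-\gamma)\geq\Delta$ for all $\nu\geq\alpha$. Taking $\nu=\alpha+s\delta_t$ with $s\to\infty$ shows $g\geq0$.

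Fix a smooth $\chi$ supported in the interior of $J$ with $\mathbf{1}_{J_0}\leq\chi\leq1$. Then $\int\chi g\dd(\alpha-\gamma)\geq\int g\dd(\alpha-\gamma)\geq\Delta$. The function $t\mapsto\chi(t)(1-tz)_+^{d-1}$ vanishes for $z\geq1/\min J$. For the other $z$, its $d$-th distributional derivative is a measure of total variation at most $K$, uniformly in $z$. The same bound thus holds for $\chi g$. Mollifying, we approximate $\chi g$ uniformly by functions $0\leq f\in\D(J)$ with $|f|_d\leq K$, which proves the lemma.
\end{proof}

Lastly, normalization can be restored away from a given interval.

\begin{Lemma}\label{lem:normalize}
Let $J$ be an interval with compact closure in $(0,\infty)$. There are $K,\eta_0>0$ with the following property. If $B\in\Car$, $\nu\in\M$ and $\nw{\nu-\gamma_B}<\eta\leq\eta_0$, then there is $A\in\Cs$ such that
\begin{itemize}
\item[(i)] $d_\infty(A,B)\leq K\eta$, and $\gamma_A|_J=c\,\nu|_J$ for some $c>0$ with $|c-1|\leq K\eta$;
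\item[(ii)] outside $J$ the measure $\gamma_A$ has a density, which is bounded and bounded away from $0$ on $J'\setminus J$ for every compact $J'\subseteq(0,\infty)$.
\end{itemize}
\end{Lemma}
\begin{proof}
Replace the part of $\nu$ outside $J$ by a weakly close measure with a density as in (ii), keeping $\nw{\nu-\gamma_B}<\eta$. The linear functional $\ell(\nu):=\W\nu(1)-\frac12\W\nu(0)$ vanishes at $\gamma_B$, so $|\ell(\nu)|\leq2\eta$. Fix uniform distributions $\beta_+$ and $\beta_-$ on compact intervals disjoint from $J$, the first close to $0$ and the second to the right of $1$, so that $\ell(\beta_+)>0>\ell(\beta_-)$. Adding $s\beta_+$ or $s\beta_-$ to $\nu$, with a suitable $0\leq s\leq K\eta$, makes $\ell$ vanish. Division by the total mass now gives a normalized measure $\gamma_A$, and Lemma \ref{lem:upper} yields (i).
\end{proof}

\section{Porosity results for multivariate Archimedean copulas}\label{sec:porous}
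We treat the support, the absolutely continuous component and the discrete component in turn. In each proof we fix an element $C$ of a set $P$, construct $C_n\to C$ and apply (P1). When bounding $\dist(C_n,P)$ from below for strict $C$, it suffices to consider elements of $P$ in the neighborhood $\mathcal{U}$ of Lemma \ref{lem:lower}, since the others stay at a fixed positive distance from $C_n$ for large $n$.

\begin{Lemma}\label{lem:support}
The family of all $C\in\Car$ without full support is $\sigma$-lower porous. In particular, so is $\Car\setminus\Cs$, and $\Cs$ is dense in $\Car$.
\end{Lemma}
\begin{proof}
Define $C_n$ by $\gamma_{C_n}=(1-\frac1n)\gamma_C+\frac1n\gamma_\Pi$, so that $d_\infty(C,C_n)\leq K/n$. Note that $\psi_\Pi(z)=2^{-z}$ and that $\gamma_\Pi$ has full support.

The non-strict copulas are covered by the sets $P_k:=\{C\colon\psi_C(k)=0\}$, $k\in\N$. From $\psi_A(j+1)=A(\psi_A(j),\frac12,1,\ldots,1)$ we get $|\psi_A(k)-\psi_B(k)|\leq k\,d_\infty(A,B)$ by induction. Hence $\dist(C_n,P_k)\geq2^{-k}/(kn)$.

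By (A3), the strict copulas without full support are covered by the sets $P_J:=\{C\in\Cs\colon\gamma_C(J)=0\}$, where $J=[a,b]$ and $0<a<b$ are rational. Fix a non-zero $0\leq f\in\D(J)$. For $B\in P_J$ we have $\int f\dd(\gamma_{C_n}-\gamma_B)\geq\frac1n\int f\dd\gamma_\Pi$. Lemma \ref{lem:lower} gives $\dist(C_n,P_J)\geq c/n$ for some $c>0$ and all large $n$.
\end{proof}

\begin{Lemma}\label{lem:abs}
The family $\{C\in\Cs\colon\mu_C^{abs}\neq0\}$ is $\sigma$-lower porous in $\Car$.
\end{Lemma}
\begin{proof}
For $k\geq2$ put $J:=[1/k,k]$. Let $P_k$ consist of all $C\in\Cs$ such that the density of the absolutely continuous part of $\gamma_C$ is at least $1/k$ on a set $E_C\subseteq J$ with $\lambda(E_C)\geq1/k$. By (A3) these sets cover the family. Fix $C\in P_k$ and $n\in\N$.

Cut $J$ at $n+1$ equidistant points (including its endpoints), at those $i/n$-quantiles of $\gamma_C$, $0<i<n$, which lie in $J$, and at the point $1$. This leaves at most $2n$ open intervals, each of length at most $k/n$ and of $\gamma_C$-mass at most $1/n$. For each such interval $I$, replace $\gamma_C|_I$ by a measure carried by at most $d$ points of $\overline I$ with the same moments of order $0,\ldots,d-1$. This is possible by Carath\'eodory's theorem, applied to the curve $(t,\ldots,t^{d-1})$, $t\in\overline{I}$. By Lemma \ref{lem:moments} the resulting measure is again normalized, since $1$ is a cut point. By Lemmas \ref{lem:moments} and \ref{lem:upper} its copula $C_n$ satisfies
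$$d_\infty(C,C_n)\leq Kn^{-d}.$$
Moreover $\gamma_{C_n}|_J$ is carried by a set $Z_n$ of at most $4dn$ points which contains the endpoints of $J$.

Divide $J$ into $m:=32dk^2n$ cells of equal length. A point lies in $3I$ for at most four cells $I$. So the cells with $3I\cap Z_n\neq\emptyset$ have total length at most $16dn\cdot k/m=1/(2k)$. For every $B\in P_k$ there is therefore a cell $I$ with $3I\subseteq J\setminus Z_n$ and $\lambda(I\cap E_B)\geq1/(2km)$. If $B,C_n\in\mathcal{U}$, then \eqref{eq:bump} and Lemma \ref{lem:lower} give
$$\frac1{2k^2m}\leq\gamma_B(I)\leq\int\chi_I\dd(\gamma_B-\gamma_{C_n})\leq Km^{d-1}d_\infty(B,C_n).$$
Hence $\dist(C_n,P_k)\geq cn^{-d}$ for large $n$, and (P1) applies with $a=d$ and $q=1$.
\end{proof}

\begin{Lemma}\label{lem:atoms}
The family $\{C\in\Cs\colon\mu_C^{dis}\neq0\}$ is $\sigma$-lower porous of order $\max\{1,\frac{d-1}2\}$ in $\Car$.
\end{Lemma}
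\begin{proof}
By (A3) the family is covered by the sets $P_k$ of all $C\in\Cs$ such that $\gamma_C$ has an atom of mass at least $1/k$ in $[1/k,k]$. Fix $C\in P_k$ and $n\geq2$. Let $T$ have law $\gamma_C$, let $V$ be independent of $T$ and uniform on $[1-\frac1n,1+\frac1n]$, and let $C_n$ be the copula of the law of $TV$. With $a:=\min\{2,d-1\}$ we have
$$\big|\mathbb{E}(1-uV)_+^{d-1}-(1-u)_+^{d-1}\big|\leq Kn^{-a}\qquad\text{for all }u\geq0.$$
Indeed, both terms vanish for $u\geq2$, we have $\mathbb{E}V=1$, and $x\mapsto x_+^{d-1}$ is locally Lipschitz, with a locally Lipschitz derivative if $d\geq3$. Lemma \ref{lem:upper} gives $d_\infty(C,C_n)\leq Kn^{-a}$.

Let $B\in P_k$, and let $p$ be a corresponding atom of $\gamma_B$. Choose $I$ with $3I=[p-\ell,p+\ell]$, where $\ell:=p/(6kn)$. The measure $\gamma_{C_n}$ is the law of $T'V$ for a constant multiple $T'$ of $T$. Given $T'$, the event $T'V\in3I$ has probability at most $n\ell/T'$, and it is impossible unless $T'\geq p/3$. Thus $\gamma_{C_n}(3I)\leq1/(2k)$. Lemma \ref{lem:lower} with $J=[1/(2k),2k]$ now gives, for $B,C_n\in\mathcal{U}$,
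$$\frac1{2k}\leq\int\chi_I\dd(\gamma_B-\gamma_{C_n})\leq Kn^{d-1}d_\infty(B,C_n).$$
So (P1) applies with $q=(d-1)/a$.
\end{proof}

Together, the three lemmas give our first main result.

\begin{theorem}\label{thm:main}
For every $d\geq2$ the following assertions hold in $(\Car,d_\infty)$.
\begin{itemize}
\item[(i)] Outside a $\sigma$-lower porous set, every copula $C$ has full support and satisfies $\mu_C^{abs}=0$.
\item[(ii)] Outside a set which is $\sigma$-lower porous of order $\max\{1,\frac{d-1}2\}$, every copula is purely singular and has full support.
\end{itemize}
In particular, a typical $d$-dimensional Archimedean copula is purely singular and has full support.
\end{theorem}

\section{Discrete Archimedean copulas in dimension at least four}\label{sec:discrete}
For $d\geq4$ the order in Theorem \ref{thm:main}(ii) exceeds $1$. We now show that it cannot be lowered to $1$, even if holes are required only along a sequence of radii. The tool for proving that a set is not $\sigma$-porous is a version of Foran's lemma (see \cite{For,Zaj}), whose short proof we include.

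\begin{Lemma}\label{lem:foran}
Let $X$ be a completely metrizable metric space, and let $\F_1,\F_2,\ldots$ be families of closed subsets of $X$ with the following property.
\begin{itemize}
\item[(F)] Whenever $F\in\F_j$ meets an open set $G$, there are $F^*\in\F_{j+1}$ and an open set $G^*$ such that $\emptyset\neq F^*\cap G^*\subseteq F\cap G$ and $F$ is porous at no point of $F^*\cap G^*$.
\end{itemize}
Put $S:=\bigcap_j\bigcup_{F\in\F_j}F$. If an open set $G_1$ meets some $F_1\in\F_1$, then $S\cap G_1$ is not $\sigma$-porous.
\end{Lemma}
\begin{proof}
Let $P_1,P_2,\ldots$ be porous, and suppose that $F_j\in\F_j$ meets the open set $G_j$. If $F_j$ meets $G_j\setminus\overline{P_j}$, apply (F) to this open set. Otherwise $F_j\cap G_j\subseteq\overline{P_j}$, and we apply (F) to $G_j$. In this case every open ball in $G_j\setminus P_j$ misses $F_j$, so $P_j$ is porous at no point of $F^*\cap G^*$. In both cases $F^*\cap G^*\subseteq(F_j\cap G_j)\setminus P_j$.

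Put $F_{j+1}:=F^*$. Choose an open set $G_{j+1}$ which meets $F^*$, has closure in $G^*$, and has diameter at most $1/j$ in a fixed complete compatible metric. The nested closed sets $F_{j+1}\cap\overline{G_{j+1}}$ have a common point. It lies in $S\cap G_1$ and in no $P_j$.
\end{proof}

The next lemma is the only place where $d\geq4$ is used. It says that, when tested against non-negative functions, an atom survives small perturbations.

\begin{Lemma}\label{lem:key}
Let $d\geq4$ and $0<\eps_n\to0$. Let $\gamma,\gamma_1,\gamma_2,\ldots$ be finite positive measures on $[-1,1]$ with
\begin{equation}\label{eq:close}
\Big|\int f\dd(\gamma_n-\gamma)\Big|\leq K\eps_n|f|_d\qquad\text{for all }n\in\N,\ f\in\D([-1,1]).
\end{equation}
If $0\leq g_n\in\D([-1,1])$, $g_n(0)=1$ and $|g_n|_d\leq1/\eps_n$, then $\liminf_n\int g_n\dd\gamma_n\geq m:=\gamma(\{0\})$.
\end{Lemma}
\begin{proof}
Passing to a subsequence, we may assume that $\int g_n\dd\gamma_n$ converges to the lower limit and that this limit is finite. By \eqref{eq:close} the integrals $\int g_n\dd\gamma$ are then bounded.

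Put $f_n:=\eps_ng_n$. Integrating from $-1$ gives $|f_n^{(d-1)}|\leq1$ and $|f_n^{(j)}(0)|\leq1$ for $j\leq d-2$. Define
$$r_n:=\max_{0\leq j\leq d-2}|f_n^{(j)}(0)|^{1/(d-1-j)}\in(0,1],\qquad H_n(s):=r_n^{1-d}f_n(r_ns),\qquad e_n:=H_n(0)=\eps_nr_n^{1-d}.$$
Then $|H_n^{(d-1)}|\leq1$, $\max_{j\leq d-2}|H_n^{(j)}(0)|=1$ and $g_n(r_ns)=H_n(s)/e_n$. Along a further subsequence $H_n\to H$ in $C^{d-2}([-1,1])$, where $\max_{j\leq d-2}|H^{(j)}(0)|=1$. Fix $\eta\in(0,1)$ and $\chi\in\D([-1,1])$ with $0\leq\chi\leq1=\chi(0)$.

\emph{Case 1: $H(0)>0$.} Then $r_n\to0$, and there is $\rho>0$ such that $g_n\geq1-\eta$ on $[-\rho r_n,\rho r_n]$ for large $n$. For $R\geq1$ put
$$u_n(t):=\Big(1-\frac{t^2}{\rho^2r_n^2}\Big)\chi\Big(\frac t{R\rho r_n}\Big).$$
For large $n$ we have $u_n\in\D([-1,1])$ and $(1-\eta)u_n\leq g_n$. Dominated convergence gives $\int u_n\dd\gamma\to m$. Since $e_n\leq1$, we also have $\eps_n|u_n|_d\leq K\eps_nR^2(R\rho r_n)^{1-d}\leq K\rho^{1-d}R^{3-d}$. By \eqref{eq:close},
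$$\lim_n\int g_n\dd\gamma_n\geq(1-\eta)\big(m-K\rho^{1-d}R^{3-d}\big).$$
As $d\geq4$, the claim follows by letting $R\to\infty$ and then $\eta\to0$.

\emph{Case 2: $H(0)=0$.} Then $e_n\to0$, and $c:=H^{(k)}(0)/k!\neq0$ for some $1\leq k\leq d-2$. Choose $\rho\in(0,1]$ such that $|H_n^{(k)}/k!-c|\leq2^{-k-1}\eta|c|$ on $[-\rho,\rho]$ for large $n$. Lemma \ref{lem:prep} gives real polynomials $P_n$ of degree $k$ with leading coefficient $c$ and $|P_n-H_n|\leq\eta H_n$ on $[-\rho,\rho]$. With $\kappa:=(1+\eta)/(1-\eta)$, the polynomials $Q_n:=P_n/P_n(0)$ satisfy
\begin{equation}\label{eq:Q}
Q_n(0)=1,\qquad 0\leq Q_n(s)\leq\kappa\,g_n(r_ns)\quad\text{for }|s|\leq\rho.
\end{equation}
Let $\zeta_n$ be a complex root of $Q_n$ of least modulus $a_n>0$. Then $a_n^k\leq P_n(0)/|c|\leq2e_n/|c|\to0$. For large $n$, either $\zeta_n$ is not real, or it lies in $(-\rho,\rho)$ and is a multiple root by \eqref{eq:Q}. In both cases
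$$Q_n(s)=|1-s/\zeta_n|^2R_n(s)\qquad(s\in\mathbb{R}),$$
where $R_n$ is a real polynomial with $R_n(0)=1$ which is non-negative on $[-\rho,\rho]$ and has no root of modulus less than $a_n$. We drop the quadratic term of the first factor and set
$$V_n(s):=\big(1-2s\operatorname{Re}(1/\zeta_n)\big)R_n(s).$$
Then $V_n(0)=1$ and $V_n\leq Q_n$ on $[-\rho,\rho]$. Since $(1+2x)/(x-1)^2\leq10/x$ for $x\geq2$, we have for every $M\geq2$
\begin{equation}\label{eq:V}
|V_n(s)|\leq(1+2M)^{k}\quad\text{if }|s|\leq Ma_n,\qquad |V_n(s)|\leq\frac{10a_n}{|s|}Q_n(s)\quad\text{if }2a_n\leq|s|\leq\rho.
\end{equation}
As $e_nQ_n\leq\kappa H_n$ on $[-\rho,\rho]$, the second bound shows that $e_nV_n\to0$ uniformly on $[\rho/2,\rho]$. The degrees are bounded, so all coefficients of $e_nV_n$ tend to $0$. Therefore $u_n(t):=V_n(t/r_n)\chi(t/(\rho r_n))$ belongs to $\D([-1,1])$ and satisfies
$$u_n\leq\kappa g_n,\qquad\eps_n|u_n|_d=|e_nV_n\,\chi(\cdot/\rho)|_d\to0.$$
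By \eqref{eq:Q} and \eqref{eq:V},
$$\Big|\int u_n\dd\gamma-m\Big|\leq(1+2M)^k\,\gamma(\{0<|t|\leq Ma_nr_n\})+\frac{10\kappa}M\int g_n\dd\gamma.$$
Letting $n\to\infty$ and then $M\to\infty$ gives $\int u_n\dd\gamma\to m$. By \eqref{eq:close} also $\int u_n\dd\gamma_n\to m$. Hence $\lim_n\int g_n\dd\gamma_n\geq m/\kappa$, and we let $\eta\to0$.
\end{proof}

By duality it follows that atoms destroyed by a small perturbation can be almost fully restored at a much smaller cost.

\begin{Lemma}\label{lem:restore}
Let $d\geq4$, $C\in\Cs$ and $\theta\in(0,1)$, and let $Z\subseteq(0,\infty)$ be finite and non-empty. Then $\Delta(\gamma_B,\theta\gamma_C|_Z)=o(d_\infty(B,C))$ as $B\to C$.
\end{Lemma}
\begin{proof}
Suppose not, and let $J\subseteq(0,\infty)$ be a compact interval with $Z$ in its interior. By Lemma \ref{lem:dual} there are $c>0$, copulas $B_n$ with $0<\eps_n:=d_\infty(B_n,C)\to0$, and functions $0\leq f_n\in\D(J)$ with $|f_n|_d\leq1$ such that
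$$\theta\sum_{p\in Z}\gamma_C(\{p\})f_n(p)-\int f_n\dd\gamma_{B_n}\geq c\,\eps_n\,\#Z .$$
Choose disjoint compact intervals $I_p\subseteq J$ centered at the points $p\in Z$, and $\chi_p\in\D(I_p)$ with $0\leq\chi_p\leq1=\chi_p(p)$. Since $f_n\geq\sum_p\chi_pf_n$, for some $p\in Z$ and along a subsequence we have
$$\theta\gamma_C(\{p\})f_n(p)-\int\chi_pf_n\dd\gamma_{B_n}\geq c\,\eps_n.$$
In particular $f_n(p)\geq c\eps_n$ and $\gamma_C(\{p\})>0$. The non-negative functions $g_n:=\chi_pf_n/f_n(p)$ satisfy $g_n(p)=1$, $|g_n|_d\leq K/\eps_n$ and $\int g_n\dd\gamma_{B_n}\leq\theta\gamma_C(\{p\})$. Map $I_p$ affinely onto $[-1,1]$ and multiply $\eps_n$ by a small constant. Then \eqref{eq:close} holds by Lemma \ref{lem:lower}, and we have a contradiction to Lemma \ref{lem:key}.
\end{proof}

\begin{theorem}\label{thm:discrete}
Let $d\geq4$. In every non-empty open subset of $(\Car,d_\infty)$, the purely discrete copulas with full support form a set which is not $\sigma$-porous.
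\end{theorem}
\begin{proof}
By Lemma \ref{lem:support} and (P3) we may work in $X=\Cs$ and disregard the support. Put $M_k(C):=\max\{\gamma_C(Z)\colon\#Z\leq k\}$. This function is upper semicontinuous. Indeed, if $C_n\to C$, then any subsequence of maximizing sets $Z_n$ has a further subsequence converging to a set $Z\subseteq[0,\infty]$ with $\#Z\leq k$. Along it, $\limsup\gamma_{C_n}(Z_n)\leq\gamma_C(Z)$ by the portmanteau theorem on $[0,\infty]$.

Let $\F_j$ be the family of all closed sets of the form
$$F=\{C\in X\colon M_{k_i}(C)\geq a_i\text{ for }i=1,\ldots,j\},\qquad k_i\in\N,\quad 1-\tfrac1i<a_i<1.$$
By (A3) the set $S$ of Lemma \ref{lem:foran} consists of discrete copulas. Adding a small atom shows that every non-empty open set meets a member of $\F_1$. It remains to verify (F).

Let $C\in F\cap G$. Keep the $\max_ik_i$ largest atoms of $\gamma_C$ (all atoms, if there are fewer). Replace the rest, which is non-zero by strictness, by a weakly close discrete measure of the same mass whose atoms accumulate at $0$. Then take a convex combination with the Dirac measure at the largest kept atom, giving it a small positive weight. By Lemma \ref{lem:upper} we obtain a strict discrete copula $C_0\in G$ with $a_i<M_{k_i}(C_0)<1$ for $i\leq j$. Choose $k_{j+1}$ with $M_{k_{j+1}}(C_0)>1-\frac1{j+1}$. Let $F^*\in\F_{j+1}$ be given by $k_i$ and $a_i^*:=M_{k_i}(C_0)$, $i\leq j+1$, and put $G^*:=G$. Then $C_0\in F^*\cap G^*\subseteq F\cap G$.

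Now let $A\in F^*$. Choose $\theta\in(0,1)$ with $\theta a_i^*>a_i$ for $i\leq j$, and a finite set $Z$ containing maximizers for $M_{k_1}(A),\ldots,M_{k_j}(A)$. By Lemma \ref{lem:restore}, for $B\neq A$ there are $\nu_B\geq\theta\gamma_A|_Z$ with $\nw{\nu_B-\gamma_B}=o(d_\infty(A,B))$ as $B\to A$. After adding $d_\infty(A,B)^2\gamma_\Pi$ we may assume that $C_{\nu_B}$ is strict. The total mass of $\nu_B$ tends to $1$, and dilations do not change the masses of atoms. Hence $C_{\nu_B}\in F$ for $B$ close to $A$. Lemma \ref{lem:upper} gives $\dist(B,F)=o(d_\infty(A,B))$, so $F$ is not porous at $A$ by (P2).
\end{proof}

Combining Theorems \ref{thm:main} and \ref{thm:discrete} gives the announced threshold.

\begin{Cor}\label{cor:threshold}
For $d\geq2$ the following assertions are equivalent:
\begin{itemize}
\item[(i)] $d\leq3$.
\item[(ii)] Nearly all $C\in\Car$ satisfy $\mu_C^{dis}=0$.
\item[(iii)] Outside a $\sigma$-lower porous set, every $C\in\Car$ is purely singular and has full support.
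\end{itemize}
\end{Cor}

\begin{Rem}
For $d\geq4$ we do not know whether the order $(d-1)/2$ in Theorem \ref{thm:main}(ii) can be replaced by a smaller order $q>1$.
\end{Rem}

\section{Dimensions of the mass distributions of Archimedean copulas}\label{sec:dim}
We finally ask whether singularity can be quantified. Write $\dim_H$ for Hausdorff dimension and
$$h_\mu(x):=\liminf_{r\to0}\frac{\log\mu(U(x,r))}{\log r}$$
for the lower local dimension of a measure $\mu$. For the standard facts about these notions see \cite{Fal}.

\begin{Lemma}\label{lem:product}
Let $C\in\Cs$ and $\Phi(t,\mathbf{s}):=(\psi_C(s_1/t),\ldots,\psi_C(s_d/t))$. Then $\Phi$ maps $(0,\infty)\times\Sigma$ bijectively onto $(0,1)^d$, and $\dim_H\Phi(E\times\Sigma)=d-1+\dim_HE$ for every non-empty Borel set $E\subseteq(0,\infty)$. For each $\mathbf{x}=\Phi(t,\mathbf{s})$ there is $K$ such that, for all small $r$,
\begin{equation}\label{eq:balls}
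K^{-1}r^{d-1}\gamma_C(U(t,r/K))\leq\mu_C(U(\mathbf{x},r))\leq Kr^{d-1}\gamma_C(U(t,Kr)).
\end{equation}
In particular $h_{\mu_C}(\mathbf{x})=d-1+h_{\gamma_C}(t)$.
\end{Lemma}
\begin{proof}
The bijection $\psi_C\colon(0,\infty)\to(0,1)$ and its inverse are convex, hence locally Lipschitz. So $\Phi$ is a locally bi-Lipschitz bijection. By (A4) it maps the product of $\gamma_C$ and the uniform distribution on $\Sigma$ to $\mu_C$, which gives \eqref{eq:balls}. The dimension formula follows from $\dim_H(E\times\Sigma)=\dim_HE+d-1$.
\end{proof}

Buczolich and Seuret \cite[Theorem 1.1]{BS} proved that the probability measures on a compact interval contain a dense $G_\delta$ set of measures $\sigma$ with $h_\sigma\leq1$ everywhere and $\dim_H\{h_\sigma=h\}=h$ for all $h\in\I$. This carries over to Archimedean copulas as follows.

\begin{theorem}\label{thm:typical}
For a typical $C\in\Car$ the measure $\mu_C$ is concentrated on a set of Hausdorff dimension $d-1$. Moreover $d-1\leq h_{\mu_C}\leq d$ on $(0,1)^d$, and
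$$\dim_H\{\mathbf{x}\in(0,1)^d\colon h_{\mu_C}(\mathbf{x})=\alpha\}=\alpha\qquad\text{for every }\alpha\in[d-1,d].$$
\end{theorem}
\begin{proof}
Let $O_n$ be the set of all $C$ such that $\gamma_C(E_n)>1-2^{-n}$ for some finite union $E_n$ of open intervals $I$ with $\sum\lambda(I)^{1/n}<2^{-n}$. This set is open. It is dense because it contains all copulas with finitely supported Williamson measure. For $C\in\bigcap_nO_n$ the measure $\gamma_C$ is carried by $\limsup_nE_n$, a set of dimension $0$. Lemma \ref{lem:product} gives the first assertion. It also follows that $h_{\gamma_C}=0$ holds $\gamma_C$-almost everywhere, so $\{h_{\gamma_C}=0\}\neq\emptyset$.

Let $Y$ be the co-meager set of all $C$ for which $\gamma_C$ is atomless and has full support. Fix $J=[1/k,k]$ with $k\geq2$. The map $\pi(C):=\gamma_C|_J/\gamma_C(J)$ is continuous on $Y$. If $O$ is a dense open set of probability measures on $J$, then $\pi^{-1}(O)$ is dense in $Y$. Indeed, given $C\in Y$, choose an atomless $\sigma\in O$ with support $J$ close to $\pi(C)$, replace $\gamma_C|_J$ by $\gamma_C(J)\sigma$, and apply Lemma \ref{lem:normalize}. Hence, for a typical $C$ and all $k$, the measure $\pi(C)$ lies in the set provided by \cite{BS}. For such $C$ we have $h_{\gamma_C}\leq1$ on $(0,\infty)$ and $\dim_H\{h_{\gamma_C}=h\}=h$ for all $h\in\I$. Lemma \ref{lem:product} completes the proof.
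\end{proof}

Our last theorem shows that Theorem \ref{thm:main}(i) admits no quantitative refinement of this kind, however weak.

\begin{theorem}\label{thm:norate}
Let $d\geq2$, and let $\omega\colon(0,1)\to[1,\infty)$ satisfy $\omega(r)\to\infty$ as $r\to0$. Consider the family of all $C\in\Car$ such that for every $\mathbf{x}\in(0,1)^d$ there is $r_0>0$ with
\begin{equation}\label{eq:gauge}
\frac{r^d}{\omega(r)}\leq\mu_C(U(\mathbf{x},r))\leq\omega(r)\,r^d\qquad\text{for }0<r<r_0.
\end{equation}
This family is not $\sigma$-porous.
\end{theorem}
\begin{proof}
We apply Lemma \ref{lem:foran} in $X=\Cs$, which suffices by (P3). Put $\omega_n:=\min\{n,\inf_{r\leq2^{-n}}\omega(r)\}$. Call a sequence $w$ \emph{admissible} if $1<w_1\leq w_2\leq\cdots$, $w_n\to\infty$ and $w_{2n}=o(\omega_n)$. Let $J_j:=[2^{-j},2^j)$. Let $E_j(w)$ be the set of all $C\in X$ such that $\gamma_C|_{J_j}$ has a density which is bounded and bounded away from $0$ on $J_j$, and
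\begin{equation}\label{eq:dyadic}
1/w_n<2^n\gamma_C(I)<w_n\qquad\text{for all $n$ and all dyadic $I\subseteq J_j$ of generation $n$}.
\end{equation}
Let $\F_j$ consist of the closures in $X$ of the sets $E_j(w)$ with $w$ admissible. We have $\Pi\in E_1(w)$ if $w_1$ is large, since $\gamma_\Pi$ is an inverse gamma distribution.

Suppose $C\in\overline{E_j(w)}$. As $w_n2^{-n}\to0$, the portmanteau theorem shows that $\gamma_C$ has no atoms in the interior of $J_j$. So \eqref{eq:dyadic} holds with weak inequalities whenever $\overline I$ lies in this interior. For $t$ in the interior, $\mathbf{x}=\Phi(t,\mathbf{s})$ and $2^{-n-1}<r\leq2^{-n}$ with $n$ large, \eqref{eq:balls} then places $r^{-d}\mu_C(U(\mathbf{x},r))$ between $1/(Kw_{2n})$ and $Kw_{2n}$. Hence every $C\in S$ satisfies \eqref{eq:gauge}, and it remains to verify (F).

\emph{Step 1: choice of $F^*$ and $G^*$.} Let $F=\overline{E_j(w)}$ meet $G$, and pick $C_0\in E_j(w)\cap G$. Because of the density bounds and $w_n\to\infty$, the inequalities \eqref{eq:dyadic} survive multiplication of $\gamma_{C_0}|_{J_j}$ by a constant close to $1$. By Lemma \ref{lem:normalize} we may thus assume that $\gamma_{C_0}$ has a density between $1/b$ and $b$ on $J_{j+1}$, for some $b>1$. Let $\Lambda$ be as in Lemma \ref{lem:density}. Choose an admissible $w^*$ with $w_1^*>b$ which grows so slowly that
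$$\Lambda(v_n)=o(w_n),\qquad\text{where }v_n:=(w_{2n}^*)^3.$$
Then $C_0\in F^*:=\overline{E_{j+1}(w^*)}$ and $w_n^*=o(w_n)$. Let $G^*\subseteq G$ be an open neighborhood of $C_0$ on which \eqref{eq:dyadic} holds for the finitely many $n$ with $w_n^*\geq w_n$. Then every $C\in F^*\cap G^*$ satisfies all of \eqref{eq:dyadic}.

Fix such a $C$ and put $\gamma:=\gamma_C$. We claim that for each $\theta\in(0,1)$, all sufficiently small $\eps>0$ and all $B\in X$ with $d_\infty(B,C)\leq\eps$,
\begin{equation}\label{eq:claim}
\dist(B,E_j(w))\leq K\theta\eps,
\end{equation}
where $K$ does not depend on $\theta$, $\eps$ or $B$. Taking $B=C$ then gives $C\in F$, and (P2) shows that $F$ is not porous at $C$. So \eqref{eq:claim} implies (F).

\emph{Step 2: coarse scales.} For $0\leq f\in\D(\overline{J_{j+1}})$, Lemma \ref{lem:lower} gives
$$\int f\dd(\theta\gamma|_{J_j}-\gamma_B)\leq\theta\int f\dd(\gamma-\gamma_B)\leq K\theta\eps|f|_d.$$
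By Lemma \ref{lem:dual} there is $\nu\geq\theta\gamma|_{J_j}$ with $\nw{\nu-\gamma_B}\leq K\theta\eps$. By \eqref{eq:taylor} and Lemma \ref{lem:lower},
\begin{equation}\label{eq:nu}
\Big|\int f\dd(\nu-\gamma)\Big|\leq K\eps|f|_d\qquad\text{for all }f\in\D(\overline{J_{j+1}}).
\end{equation}
Define $N$ by $2^{-(N+1)d}<\eps\leq2^{-Nd}$. For a dyadic $I\subseteq J_j$ of generation $n$ we obtain
\begin{equation}\label{eq:coarse}
2^n\nu(I)\geq\theta/w_n^*\quad\text{for all }n,\qquad 2^n\nu(I)\leq2^n\gamma(3I)+K\eps2^{nd}\leq Kw_n^*\quad\text{for }j+2\leq n\leq N.
\end{equation}
The second bound follows from \eqref{eq:nu} with $f=\chi_I$.

\emph{Step 3: fine scales.} Let $L$ be the least integer with $2^L\geq w_N^*/\theta$, and put $N':=N+L$. For small $\eps$ we have $N'+d\leq2N$. Let $I\subseteq J_j$ be dyadic of generation $N'$, and let $I'\subseteq I$ be dyadic of generation $N'+d$. By \eqref{eq:coarse} we have $\nu(I)\leq Kw_N^*2^{-N}$, and for small $\eps$
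$$2^{N'}\nu(I)\leq K(w_N^*)^2/\theta\leq v_N,\qquad 2^{N'}\nu(I')\geq2^{-d}\theta/w_{2N}^*\geq1/v_N.$$
By Lemma \ref{lem:density}, after rescaling, we can replace each $\nu|_I$ by a measure on $I$ with the same moments of order $0,\ldots,d-1$ and with a density between $1/\Lambda(v_N)$ and $\Lambda(v_N)$. By Lemma \ref{lem:moments} the resulting measure $\nu'$ satisfies
$$\nw{\nu'-\nu}\leq Kw_N^*2^{-N}2^{-N'(d-1)}\leq Kw_N^*2^{-L}2^{-Nd}\leq K\theta\eps.$$
Lemma \ref{lem:normalize} yields $A\in X$ with $d_\infty(A,B)\leq K\theta\eps$ and $\gamma_A|_{J_j}=c\,\nu'|_{J_j}$, where $|c-1|\leq K\eps$.

\emph{Step 4: $A\in E_j(w)$ for small $\eps$.} The density condition holds by Step 3, which also gives \eqref{eq:dyadic} for $n\geq N$, because $\Lambda(v_N)=o(w_N)$. For $n\leq N$ we have $\nu'(I)=\nu(I)$. As $w_n^*=o(w_n)$, there is $n_1$, depending on $\theta$ but not on $\eps$ or $B$, such that \eqref{eq:coarse} gives \eqref{eq:dyadic} for $n_1\leq n\leq N$. Finally, for each of the finitely many dyadic $I\subseteq J_j$ of generation less than $n_1$, we have $\gamma(\partial I)=0$. So \eqref{eq:nu} shows that $c\,\nu(I)\to\gamma(I)$ as $\eps\to0$, uniformly in $B$. Since $\gamma$ satisfies the strict inequalities \eqref{eq:dyadic}, so does $\gamma_A$ for small $\eps$. This proves \eqref{eq:claim}.
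\end{proof}

For $\omega(r)=1+\log(1/r)$, condition \eqref{eq:gauge} forces local dimension $d$ at every point of $(0,1)^d$. Together with Theorem \ref{thm:typical} this gives the following.

\begin{Cor}
For every $d\geq2$, the family of all $C\in\Car$ such that $\mu_C$ vanishes on every Borel set of Hausdorff dimension less than $d$ is meager, but not $\sigma$-porous.
\end{Cor}

\appendix
\section{Auxiliary results on polynomials and moments}
The first lemma approximates a function by a polynomial with small \emph{relative} error. It serves as an elementary substitute for the Malgrange preparation theorem.

\begin{Lemma}\label{lem:prep}
Let $H$ be a smooth real function on a compact interval $I$, and let $k\geq1$, $c\neq0$ and $0<\tau\leq\frac12$. If $|H^{(k)}/k!-c|\leq\tau|c|$ on $I$, then there is a real polynomial $P$ of degree $k$ with leading coefficient $c$ such that $|P-H|\leq2^{k+1}\tau|H|$ on $I$.
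\end{Lemma}
\begin{proof}
Put $H_0:=H$. For $j=1,\ldots,k$ let $t_j$ minimize $|H_{j-1}|$ on $I$, and let $H_j$ be the smooth function given by $H_{j-1}(s)=H_{j-1}(t_j)+(s-t_j)H_j(s)$. Then $|(s-t_j)H_j(s)|\leq2|H_{j-1}(s)|$. With $\Omega(s):=\prod_j(s-t_j)$ we get $|\Omega H_k|\leq2^k|H|$ and $H=P_0+\Omega H_k$, where $P_0$ is a polynomial of degree less than $k$. The value $H_k(s)$ is a $k$-th divided difference of $H$, so it equals $H^{(k)}(\xi)/k!$ for some $\xi\in I$. Hence $P:=P_0+c\,\Omega$ satisfies $|P-H|\leq\tau|c\,\Omega|\leq2\tau|\Omega H_k|\leq2^{k+1}\tau|H|$.
\end{proof}

\begin{Lemma}\label{lem:density}
There is a non-decreasing function $\Lambda$ on $[1,\infty)$ with $\Lambda(v)\geq v$ and the following property. Let $\nu$ be a positive measure on $[0,1)$ of total mass at most $v$ which gives mass at least $1/v$ to each dyadic subinterval of generation $d$. Then $\nu$ has the same moments of order $0,\ldots,d-1$ as some measure on $[0,1)$ with a density between $1/\Lambda(v)$ and $\Lambda(v)$.
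\end{Lemma}
\begin{proof}
It suffices to show that for fixed $v$ some integer $n\geq v$ works, and to let $\Lambda(v)$ be the least one. Suppose that for each such $n$ there is a counterexample $\nu_n$. The moment vectors of densities with values in $[1/n,n]$ form a compact convex set. By separation there is a polynomial $P_n$ of degree less than $d$ with $\max_\I|P_n|=1$ and
$$v\geq\int P_n\dd\nu_n>n\int_\I P_n^+\dd\lambda-\frac1n\int_\I P_n^-\dd\lambda.$$
Along a subsequence $P_n\to P\neq0$ and $\nu_n\to\nu$ weakly on $\I$. The displayed inequalities give $P\leq0$ on $\I$ and $\int P\dd\nu\geq0$, so $P$ vanishes on the support of $\nu$. This support meets the closure of each of the $2^d$ dyadic subintervals, so it has at least $2^{d-1}\geq d$ points. Thus $P=0$, a contradiction.
\end{proof}
\end{document}
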